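# FINITE IDENTIFICATION OF TRANSFORMER STATES WITHOUT INTERNAL INTERVENTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A description of a Transformer's state is minimal only if the model's outputs reveal everything it retains. A recent theorem identifies the residual statistics and key–value cache of a pre-normalized decoder from the probability ratio of one token pair. It isolates heads, overwrites their queries, keys, and values, and uses a number of passes cubic in the cache length. We show that none of these internal controls is needed when the activations are analytic and the weights satisfy three explicit, generic matrix conditions. If the state has $D$ real coordinates, then $2D+1$ unmodified forward passes, with arbitrarily small perturbations of the input embedding, identify every state at any depth. Any given state is identified almost surely by $D+1$ random passes. This count is within one pass of optimal, even among adaptive protocols with all the internal controls. With learned position vectors in general position, no intervention is needed at all: the ratios along any single text of length $2D+1$ determine the cache. For rotary positions we obtain generic local identification from text alone.

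## 1 INTRODUCTION

A state abstraction for a language model should keep whatever can affect the model's behavior and nothing else. What must be kept depends on the allowed experiments, since information exposed by rewiring a network might never affect its ordinary execution. We ask whether the outputs of a fixed autoregressive Transformer determine its state when every layer runs unmodified, and how many outputs are needed.

Our starting point is Anonymous (2026), which we call CSA. It constructs an exactly updatable state $\Phi$ from the weights. Its main result, Theorem 3, identifies $\Phi$ from one token-pair ratio, for any nonzero centered readout, in at most

$$2r\Big[1+\sum_{c:\,n_c>0}(|\mathcal H(c)|+1)\Big(1+(d_c-1)\tbinom{n_c}{2}\Big)n_c(d_c+2)\Big] \tag{1}$$

passes. Here $r$ is the effective residual width, and cache group $c$ has $n_c$ entries, key width $d_c$, and head set $\mathcal H(c)$. Each pass uses a fresh copy of the state. The passes that read a cache switch off every branch except one head, whose query and appended entry are overwritten. CSA cautions in its Appendices G.3 and H.4 that its conclusions need not extend to native execution.

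Other identification results concern a single head or a different unknown. He & Yu (2026, Proposition 2) recover the numerator and denominator of a directly observed head by appending chosen entries. Le et al. (2025) identify prefix vectors in a mixture-of-experts model of an attention head. Nikolaou et al. (2025) show that distinct prompts generically have distinct hidden states, whereas our caches range over a continuum. Bhattamishra et al. (2026), Konda (2026), and Zheng et al. (2026) study unknown weights. We borrow one device from the work on weights: a very large input makes the layers of a pre-normalized network act in parallel to leading order. Zheng et al. (2026, Section 3.1) describe this device and its earlier uses.

General dimension counts are also available. Sontag (2003) shows that $2D+1$ generic experiments from an analytic family distinguish whatever the whole family distinguishes. Amir et al. (2023) and Sarangi et al. (2026) develop this principle for neural networks. Versions along one trajectory go back to Sussmann (1979) and Aeyels (1981), and Barański et al. (2020) halve the count for almost-sure guarantees. We claim no novelty for this counting. It leaves open which states a native pass can distinguish in the first place, and that is the question we answer.

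Our method uses the attention that the current token pays to itself. Its score is quadratic in the normalized input, while scores against stored keys are affine. The quadratic form depends only on the known weights, so it marks the contribution of its head whatever the cache contains. We construct derivations that use these forms to extract each head from one scalar response. This does algebraically what gating and insertion do in CSA.

Our central result is identification of every state by $2D+1$ native passes, and of each given state by $D+1$ random ones (Theorem 3). It needs conditions on the weights, none of which can simply be dropped. Under exactly the hypotheses and controls of CSA, the same counts hold without those conditions (Proposition 4). Fewer than $D$ observations do not suffice (Theorem 5). Finally, we remove both the copies of the state and the input perturbations, and identify the cache from text (Theorems 6 and 7).

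## 2 MODEL, STATE DOMAIN, AND OBSERVATIONS

### 2.1 The decoder in reduced coordinates

We use the architecture of CSA: a finite-depth causal decoder in exact arithmetic, with residual width $d$, vocabulary size $M$, and known weights. Blocks may be sequential or parallel, and heads may share a cache group. Pre-normalization is RMS or layer normalization with positive stabilizers. Let $P$ be the identity in the first case and the centering projection in the second.

Let $U\in\mathbb R^{d\times r}$ be an orthonormal basis of the subspace $E\subseteq\operatorname{ran}P$ spanned by all effective reads and centered writes. A residual $x$ has statistics $u=U^{\mathsf T}x$ and $\rho=\|(P-UU^{\mathsf T})x\|^2$. Put $\eta=1$ if $E\ne\operatorname{ran}P$. Otherwise put $\eta=0$ and omit the coordinate $\rho=0$. Slot $i$ of group $c$ holds a key $\vartheta_{c,i}\in\mathbb R^{d_c}$ and the part $\nu_{c,i}\in\mathbb R^{s_c}$ of its value that is visible to the heads. Groups with $s_c=0$ are removed.

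By Theorem 1 and Lemma 9 of CSA, a native pass has the following exact form, which may also be taken as our definition of the model. At normalization site $\iota$, a branch with incoming residual $u$ reads

$$z=\frac{u}{\sqrt{\|u\|^2+\rho+\varepsilon_\iota}},\qquad \varepsilon_\iota>0. \tag{2}$$

It adds its output to $u$ and leaves $\rho$ unchanged. Feed-forward branches and output biases add known functions $f_\iota(z)$.

Attention uses affine maps $q_h,k_c,v_c$ of $z$, with linear parts $Q_h,K_c,V_c$. Score scaling and positional transformations are absorbed into these maps. Set

$$Z_c(q)=\sum_i e^{q\cdot\vartheta_{c,i}},\qquad N_c(q)=\sum_i e^{q\cdot\vartheta_{c,i}}\nu_{c,i},\qquad T_h(z)=e^{q_h(z)\cdot k_c(z)}.$$

Group $c$ appends $(k_c(z),v_c(z))$, and each head $h\in\mathcal H(c)$ adds

$$G_h\frac{N_c(q_h(z))+T_h(z)v_c(z)}{Z_c(q_h(z))+T_h(z)}. \tag{3}$$

The matrices $G_h\in\mathbb R^{r\times s_c}$ of one group have no common nonzero kernel vector.

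We assume throughout that the centered terminal readout is nonzero. There is then a fixed token pair whose log probability ratio is a known invertible affine function of $y=a\cdot z_f$. Here $z_f$ is the read (2) at the final site and $a$ is a known unit vector. An *observation* is one value of $y$.

### 2.2 State domain and native probes

Fix the position and the cache lengths. A token-entry state $\xi$ consists of $u$, $\rho$, and all slots. Its number of coordinates is

$$D=r+\eta+D_0,\qquad D_0=\sum_c n_c(d_c+s_c).$$

The entries are arbitrary and need not come from a prompt. We allow $\rho>-\min_\iota\varepsilon_\iota$, so that the states form an open set $X\subseteq\mathbb R^D$ containing those with $\rho=0$.

Merging equal keys gives triples $(\kappa_{c,j},\mu_{c,j},\omega_{c,j})$ of a key, its multiplicity, and its value sum. These unordered triples form the *grouped cache*. The state $\Phi(\xi)$ of CSA consists of $u$, $\rho$, and the grouped cache. Equivalently, it consists of $u$, $\rho$, and the functions $Z_c,N_c$. A *regular chart* fixes the multiplicities and uses coordinates $(u,\rho,\kappa,\omega)$, with distinct keys in each group.

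The *controls of CSA* are forced tokens, branch gates, cache-write suppression, replacement of queries and appended entries, residual resets, and translations in $E$. Its Theorem 1 shows that states with equal $\Phi$ have equal output probabilities under every continuation using these controls.

A *native probe* adds $U\delta$ to the input embedding and runs the unmodified network once on a copy of the state. We write $y(\xi,\delta)$ for its observation.

## 3 FINITE IDENTIFICATION THROUGH NATIVE PASSES

For an $r\times r$ matrix $W$, let $W^\circ=\frac12(W+W^{\mathsf T})-\frac{\operatorname{tr}W}{r}I$ be its traceless symmetric part.

**Assumption 1 (Nondegenerate attention weights).** The feed-forward activations are real analytic, $r\ge2$, and the following hold at each position used.

- **(a)** Every $Q_h$ has rank $d_c$.
- **(b)** The matrices $B_h=(Q_h^{\mathsf T}K_c)^\circ$, over all heads of all layers, are nonzero, and no two are proportional.
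- **(c)** Every group has a head with $(G_hV_c)^\circ\ne0$.

GELU and SiLU are analytic, and gated branches are allowed. Conditions (a)–(c) are rank conditions on the weights and do not involve the state. They hold for almost all weights, at any depth, if $M>d$, $\operatorname{rank}P\ge\max(2,\max_c d_c)$, and positions are additive or rotary (Appendix A.4).

### 3.1 Separating the heads and recovering the state

Let $\mathbb S$ be the unit sphere of $\mathbb R^r$. For $z\in\mathbb S$ and $\tau>0$, put

$$Y(\xi,z,\tau)=y(\xi,z/\tau),\qquad b(z)=a-(a\cdot z)z.$$

Appendix B shows that $Y$ extends analytically through $\tau=0$, where

$$\partial_\tau Y(\xi,z,0)=F_0(z)+b(z)\cdot u+\sum_h\frac{C_h(z)}{Z_h(z)+T_h(z)}. \tag{4}$$

The function $F_0$ does not depend on the state, $Z_h=Z_c\circ q_h$, and

$$C_h(z)=\sum_j e^{q_h(z)\cdot\kappa_{c,j}}\;b(z)^{\mathsf T}G_h\big(\omega_{c,j}-\mu_{c,j}v_c(z)\big). \tag{5}$$

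The norm statistic appears at the next order:

$$\partial_\rho\partial_\tau^2Y(\xi,z,0)=-a\cdot z. \tag{6}$$

**Proposition 2 (Native separation).** *Under Assumption 1, let $\Omega\subseteq\mathbb R^r$ be nonempty and open.*

*(i) If $y(\xi,\delta)=y(\xi',\delta)$ for all $\delta\in\Omega$, then $\Phi(\xi)=\Phi(\xi')$.*

*(ii) At any point of a regular chart, a tangent vector that annihilates $y(\cdot,\delta)$ for all $\delta\in\Omega$ is zero.*

*Proof sketch.* Analytic continuation carries the equality to (4). Condition (b) prevents cancellation between heads, so each $C_h$ is determined. Condition (a) separates the keys in (5), and condition (c) separates multiplicities from value sums. Equation (6) then gives $\rho$. Appendices A and B contain the full proof. □

Large inputs occur only in this argument. The probes themselves may be arbitrarily small.

### 3.2 A finite family of probes

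**Theorem 3 (Native finite identification and behavioral equivalence).** *Under Assumption 1, let $\Omega\subset\mathbb R^r$ be any open ball.*

*(i) For almost every $(\delta_1,\dots,\delta_{2D+1})\in\Omega^{2D+1}$, the following are equivalent for all states $\xi,\xi'$:*

- *$y(\xi,\delta_i)=y(\xi',\delta_i)$ for every $i$;*
- *$\Phi(\xi)=\Phi(\xi')$;*
- *the states have equal output probabilities under every continuation using the controls of CSA.*

*Moreover, this observation vector has injective differential at every point of every regular chart.*

*(ii) For each fixed $\xi$, almost every tuple in $\Omega^{D+1}$ distinguishes $\xi$ from all $\xi'$ with $\Phi(\xi')\ne\Phi(\xi)$.*

*Proof sketch.* By Proposition 2, each probe imposes a nontrivial analytic condition on a pair of inequivalent states. Such pairs have dimension $2D$, or $D$ when one member is fixed. Appendix C gives the count. □

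The theorem has no exceptional states. It covers repeated keys, zero value sums, and keys shared between groups. The number of passes is linear in the cache length, and it is not multiplied by the residual width or by the number of heads sharing a cache.

For comparison, take the GPT-2 small dimensions reported in CSA: $r=767$, $\eta=0$, and 144 single-head groups with $d_c=s_c=64$. With two cached tokens, (1) is about $3.7\times10^9$. The counts in Theorem 3 are 75,263 and 37,632.

### 3.3 Which conditions are needed?

None of (a)–(c) can be deleted from the assumption.

- If a single-head group has a bias-free query map of deficient rank, key components orthogonal to its range are invisible.
- If two groups in one layer have identical weights and lengths, exchanging their caches changes no native output.
- If $V_c=0$, a cache whose values all equal the constant $v_c$ hides its keys.

Internal controls are therefore needed for some degenerate weights. When they are available, the improved counts hold for all weights.

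**Proposition 4 (Arbitrary weights with internal controls).** *Assume only that the centered readout is nonzero. With the controls of CSA, a fixed family of $2D+1$ single passes identifies $\Phi(\xi)$ for every $\xi$. A random family of $D+1$ passes, whose law does not depend on $\xi$, identifies each $\Phi(\xi)$ almost surely. The replaced queries may be confined to any ball about zero.*

This combines the insertion idea of CSA with the standard dimension count (Appendix C.2). Appendix C.3 extends Theorem 3 to ReLU networks on bounded sets of states, using large probes.

## 4 MINIMAL NUMBER OF OBSERVATIONS

A *protocol* makes observations at the ends of finite continuations that may use all the controls of CSA. It chooses each continuation by a Borel rule from a random seed, earlier observations, and emitted tokens. It then outputs a state by a Borel rule, and succeeds if that state has the correct $\Phi$.

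**Theorem 5 (Observation lower bound).** *Suppose the activations are analytic. A protocol with fewer than $D$ observations succeeds with probability zero at almost every state. There is also a decoder satisfying Assumption 1 for which no protocol with $D$ observations succeeds almost surely at every state.*

*Proof sketch.* Outside a null set, one analytic observation lowers the dimension of the set of consistent states by at most one. In the example, the last observation has equal limits at the two ends of the remaining curve. Appendix D proves both claims. □

Thus the count in Theorem 3(ii) is within one pass of optimal for every decoder it covers, and it cannot be lowered as a general bound. Adaptivity and all the internal controls together save at most one observation.

## 5 IDENTIFICATION FROM TEXT ALONE

### 5.1 A single run

In ordinary decoding the input token is known, so the only unknown is the cache. A *run* feeds inputs $x_1,\dots,x_L\in\mathbb R^d$ at consecutive positions to one copy of the decoder and records $y_1,\dots,y_L$. The cache grows as usual and is never restored. We assume that the context window accommodates the run.

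**Theorem 6 (Identification without copies or interventions).** *Under Assumption 1, let $L=2D_0+1$.*

*(i) For almost every $(x_1,\dots,x_L)$, any two initial caches with the same record $y_1,\dots,y_L$ have the same grouped cache.*

*(ii) Suppose the input for token $\alpha$ at step $t$ is $e_\alpha+p_t$, with learned position vectors $p_t$. For almost every $(p_1,\dots,p_L)$, the same conclusion holds simultaneously for every text of length $L$.*

*To distinguish one fixed cache from all inequivalent ones, $L=D_0+1$ suffices in both parts.*

*Proof sketch.* A native step with known input is injective on grouped caches. Two inequivalent caches therefore remain inequivalent, and Proposition 2 applies again at every step. Appendix E.1 gives the proof. □

Part (ii) includes any text that the model samples for itself, so the observer can be entirely passive.

### 5.2 Rotary positions

Some positional variation is necessary for long caches. Without it, a first-layer head sees at most $M$ queries. Its group then affects all texts only through at most $M|\mathcal H(c)|(s_c+1)$ real numbers, namely the values of $Z_c$ and $N_c$ at those queries.

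Rotary positions supply enough variation for local identification. At step $t$ they multiply queries and keys by a matrix $R_c(t)$ that rotates the $i$th of $d_c/2$ coordinate planes through the angle $t\theta_{c,i}$. We assume that the frequencies are positive algebraic numbers, distinct within each group. The usual choice $10000^{-2i/d_c}$ qualifies.

**Theorem 7 (Local identification with rotary positions).** *Under Assumption 1, suppose positions enter only through these rotations and $M\ge\max_c s_c$. For any cache lengths there are $D_0$ texts, each repeating a single token, with the following property. For almost every input embedding table, with the other weights fixed, the final observations of these texts are local analytic coordinates on $\mathbb R^{D_0}$ outside a closed null set.*

Appendix E.2 gives the proof. Long repetitions of a token are also used for weight extraction in *Full Parameter Extraction* (2026).

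In the settings of Theorems 6(ii) and 7, a continuous encoding of the cache that determines all native next-token probabilities is injective on some open subset of $\mathbb R^{D_0}$. By invariance of domain it needs at least $D_0$ coordinates. Hence the cache term in the dimension bound of CSA, for distinct keys, holds for native generation in these settings.

## 6 SCOPE, LIMITATIONS, AND CONCLUSION

For generic weights, small input perturbations distinguish exactly the states that the full set of internal controls distinguishes. They do so with a number of passes that is optimal up to one for almost-sure identification. With generic learned positions, one uncontrolled run already determines the cache.

These are uniqueness results for exact observations. Unlike CSA, we give no closed-form inverse, and our probes are generic rather than explicit. We prove no conditioning bound and have not checked Assumption 1 on a trained checkpoint. The runs in Theorem 6 are longer than the context windows of small deployed models. For rotary positions, global identification from text at arbitrary cache length remains open.

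## A ALGEBRAIC PRELIMINARIES

We repeatedly use the fact that a nonzero analytic function on a connected analytic manifold has a closed null zero set. In particular, the analytic functions on $\mathbb S$ form an integral domain, since $r\ge2$.

### A.1 Independence of exponentials

A *trigonometric sum* is a finite real linear combination of functions $\cos\lambda t$ and $\sin\lambda t$ with $\lambda\in\mathbb R$. The next lemma is a form of Borel's classical independence theorem. We include the standard argument.

**Lemma 8 (Independent exponentials).** *Let $\mathcal R$ be either the ring of trigonometric sums or the ring of polynomial functions on $\mathbb S$. Suppose $p_1,\dots,p_m\in\mathcal R$ have nonconstant pairwise differences. If $\sum_i g_ie^{p_i}=0$ with $g_i\in\mathcal R$, then every $g_i$ is zero.*

*Proof.* Regard trigonometric sums as entire functions. Their fraction field is closed under differentiation. If the claim fails, take a shortest nontrivial relation with coefficients in that field. It has at least two terms. After relabeling and division by the first term, it reads
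$$1+\sum_{i\ge2}\tilde g_ie^{p_i-p_1}=0.$$
Differentiation gives a shorter relation, so each differentiated term is zero. Thus $\tilde g_2e^{p_2-p_1}$ is a nonzero constant.

The entire function $e^{p_2-p_1}$ is therefore a quotient of entire functions of finite order, and so has finite order. By Hadamard's factorization theorem, $p_2-p_1$ is a polynomial. It is bounded on $\mathbb R$, hence constant, a contradiction.

On $\mathbb S$, discard the zero coefficients and suppose some remain. Choose a point where none of them vanishes. Choose a second point where every $p_i-p_j$, $i\ne j$, differs from its value at the first. Restriction to a great circle through both points contradicts the first case. □

### A.2 Separation of heads

Let $\mathbb F$ be the fraction field of the ring generated on $\mathbb S$ by polynomials and the functions $e^{\ell\cdot z}$, $\ell\in\mathbb R^r$. For every state, $Z_h$ and $C_h$ belong to $\mathbb F$.

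**Lemma 9 (No cancellation between heads).** *Under Assumption 1(b), each $T_h$ is transcendental over $\mathbb F$. Let $f\in\mathbb F$, and let $\phi_h\in\mathbb F(T)$ be rational functions vanishing at $T=\infty$. If*
$$f+\sum_h\phi_h(T_h)=0,$$
*then $f=0$ and every $\phi_h=0$.*

*Proof.* Let $\mathcal P$ be the space of functions $p(z)=z^{\mathsf T}B(p)z+\ell\cdot z$ with $B(p)$ symmetric and traceless. If such a function is constant on $\mathbb S$, its odd part gives $\ell=0$ and its even part gives $B(p)=0$. Let $\mathcal A$ be the ring of finite sums $\sum_{p\in\mathcal P}g_pe^p$, where the $g_p$ are polynomial functions on $\mathbb S$. By Lemma 8, these expansions are unique.

Because $\|z\|=1$, the function $T_h$ is a positive constant times $e^{p_h}$, with $p_h\in\mathcal P$ and $B(p_h)=B_h\ne0$. The exponents of its powers have distinct quadratic parts. Clearing denominators and using uniqueness shows that $T_h$ is transcendental over $\mathbb F$.

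For a linear functional $\chi$ on traceless symmetric matrices, define
$$\partial_\chi\sum_p g_pe^p=\sum_p\chi(B(p))\,g_pe^p.$$
Uniqueness makes this well defined, and additivity of $p\mapsto\chi(B(p))$ makes it a derivation. It extends to the fraction field of $\mathcal A$ and vanishes on $\mathbb F$. With $\Theta=T\,d/dT$, we therefore have
$$\partial_\chi\big(\phi(T_h)\big)=\chi(B_h)\,(\Theta\phi)(T_h)\qquad(\phi\in\mathbb F(T)).$$

Fix $h$, and let $m$ be the total number of heads. For each head $h'$, choose $\chi_{h'}$ with $\chi_{h'}(B_h)=1$ and, if $h'\ne h$, with $\chi_{h'}(B_{h'})=0$. Condition (b) permits this. Applying all $m$ derivations annihilates $f$ and every term except the $h$th, leaving $(\Theta^m\phi_h)(T_h)=0$.

Transcendence gives $\Theta^m\phi_h=0$. In the expansion $\phi_h=\sum_{k\ge1}\gamma_kT^{-k}$, the operator $\Theta^m$ multiplies $\gamma_k$ by $(-k)^m$. Hence $\phi_h=0$. This holds for every $h$, so $f=0$ as well. □

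### A.3 A single token pair

**Lemma 10 (The scalar readout).** *If $b(z)\cdot(g+Wz)=0$ on $\mathbb S$, where $g\in\mathbb R^r$ and $W\in\mathbb R^{r\times r}$, then $g=0$ and $W^\circ=0$.*

*Proof.* Since $b$ is even, separating even and odd parts gives
$$a\cdot g=(a\cdot z)(z\cdot g),\qquad a^{\mathsf T}Wz=(a\cdot z)\,z^{\mathsf T}Wz.$$
Taking $z\perp a$ shows that $a\cdot g=0$ and that $W^{\mathsf T}a=\gamma a$ for some $\gamma$. On the dense set where $a\cdot z\ne0$, we then have $z\cdot g=0$ and $z^{\mathsf T}Wz=\gamma$. Both conclusions follow. □

### A.4 Genericity of the weight conditions

Assume the dimension inequalities stated after Assumption 1. Since $M>d$, a generic centered readout has row space $\operatorname{ran}P$. Thus $E=\operatorname{ran}P$, and we may fix $U$.

The matrices $Q_h$, $Q_h^{\mathsf T}K_c$, and $G_hV_c$ are then polynomial in the original weights. The last equals $\sqrt d\,U^{\mathsf T}O_hW_{V,c}\Gamma U$, in terms of the output, value, and gain matrices. A common rotation of queries and keys changes neither $\operatorname{rank}Q_h$ nor $Q_h^{\mathsf T}K_c$, so the conditions do not depend on position.

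Each of the finitely many requirements fails on an algebraic set, so it suffices to satisfy them one at a time. Condition (a) is attainable because $r\ge d_c$. For two heads in (b), take the products $Q^{\mathsf T}K$ to be $\mathbf e_1\mathbf e_1^{\mathsf T}$ and $\mathbf e_2\mathbf e_1^{\mathsf T}$, which is possible even with a shared key map. For (c), take $G_hV_c=\mathbf e_1\mathbf e_1^{\mathsf T}$.

## B PROOF OF NATIVE SEPARATION

### B.1 The expansion at large input

The function $y$ is analytic on $X\times\mathbb R^r$, because the activations are analytic and all radicands and denominators are positive.

For $\delta=z/\tau$, write the residual at any stage as $z/\tau+w$, beginning with $w=u$. The read (2) becomes

$$\frac{z+\tau w}{\sqrt{\|z+\tau w\|^2+\tau^2(\rho+\varepsilon_\iota)}}. \tag{7}$$

The radicand is positive for every real $\tau$. By induction over the sublayers, $w$ and $Y$ extend analytically to $X\times\mathbb S\times\mathbb R$.

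At $\tau=0$, every site reads $z$. The final value of $w$ is then $u+\sum_\iota f_\iota(z)$ plus the sum of (3) over all heads. Differentiating (7) at the final site gives $\partial_\tau Y(\xi,z,0)=b(z)\cdot w$. Rewriting (3) as
$$G_hv_c+G_h\frac{N_c(q_h)-Z_hv_c}{Z_h+T_h}$$
proves (4) and (5), with $F_0=b\cdot(\sum_\iota f_\iota+\sum_hG_hv_c)$.

The total $\rho$-derivative of (7) is
$$-\tfrac12\tau^2z+O(\tau^3)+O\big(|\tau|\,\|\partial_\rho w\|\big).$$
Initially $\partial_\rho w=0$, so induction gives $\partial_\rho w=O(\tau^2)$ at every stage. Hence $\partial_\rho Y=-\frac12\tau^2\,a\cdot z+O(\tau^3)$, which proves (6).

### B.2 Recovery of the state and of tangent vectors

*Proof of Proposition 2.* (i) By analyticity, equality on $\Omega$ extends to $\mathbb R^r$. The two states therefore have the same function $Y$. Subtract their expansions (4), and apply Lemma 9 with
$$f=b\cdot(u-u'),\qquad \phi_h(T)=\frac{C_h}{Z_h+T}-\frac{C_h'}{Z_h'+T}.$$
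From $f=0$ and Lemma 10 we obtain $u=u'$. The coefficient of $T^{-1}$ in $\phi_h$ gives $C_h=C_h'$.

Fix a group $c$. For a key $\kappa$ occurring in this group in either state, let $\Delta\mu_\kappa$ and $\Delta\omega_\kappa$ be the differences of multiplicities and value sums. An absent key contributes zero to both. For every $h\in\mathcal H(c)$,
$$\sum_\kappa e^{q_h(z)\cdot\kappa}\;b(z)^{\mathsf T}G_h\big(\Delta\omega_\kappa-\Delta\mu_\kappa v_c(z)\big)=0.$$
By (a), $Q_h^{\mathsf T}$ is injective, so the exponents have nonconstant differences. Lemma 8 makes every coefficient zero. Lemma 10 then yields
$$\Delta\mu_\kappa\,(G_hV_c)^\circ=0,\qquad G_h\big(\Delta\omega_\kappa-\Delta\mu_\kappa v_c(0)\big)=0.$$
Condition (c) gives $\Delta\mu_\kappa=0$. The $G_h$ have no common kernel, so $\Delta\omega_\kappa=0$.

The grouped caches thus agree, and $\Phi(\xi),\Phi(\xi')$ can differ only in $\rho$. By (6), $\partial_\tau^2Y(\xi,a,0)$ is strictly decreasing in $\rho$. Hence $\rho=\rho'$.

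(ii) Denote differentiation along the tangent vector by a dot. Analyticity gives $\dot Y=0$ identically. Differentiating (4),
$$b\cdot\dot u+\sum_h\left(\frac{\dot C_h}{Z_h+T_h}-\frac{C_h\dot Z_h}{(Z_h+T_h)^2}\right)=0.$$
Both $\dot C_h$ and $\dot Z_h$ lie in $\mathbb F$. Lemmas 9 and 10 give $\dot u=0$, $\dot C_h=0$, and $C_h\dot Z_h=0$.

In a nonempty group, take the head supplied by (c). Since the multiplicities are positive, Lemmas 8 and 10 applied to (5) show that $C_h\ne0$. Therefore
$$0=\dot Z_h=\sum_j\mu_j\,\big(q_h(z)\cdot\dot\kappa_j\big)\,e^{q_h(z)\cdot\kappa_j}.$$
Lemma 8 and (a) imply $\dot\kappa_j=0$.

For every head of the group, $\dot C_h=0$ now reads $\sum_je^{q_h\cdot\kappa_j}\,b^{\mathsf T}G_h\dot\omega_j=0$. Lemmas 8 and 10 give $G_h\dot\omega_j=0$, so $\dot\omega_j=0$. Finally, (6) gives $\dot\rho=0$. □

## C FINITE FAMILIES AND PROOF OF BEHAVIORAL EQUIVALENCE

### C.1 A sequential dimension count

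We use the argument of Sontag (2003) in a form that lets an experiment depend on the earlier ones. Manifolds are second countable.

**Lemma 11 (Sequential witnesses).** *Let $\mathcal X$ be an analytic manifold of dimension less than $L$, and let $\Omega$ be a connected open subset of a Euclidean space. For $1\le i\le L$, let $g_i(x,\delta_1,\dots,\delta_i)$ be analytic on $\mathcal X\times\Omega^i$. Suppose that, whenever its other arguments are fixed, $g_i$ is not identically zero in $\delta_i$. Then for almost every tuple in $\Omega^L$, the functions $g_1,\dots,g_L$ have no common zero in $\mathcal X$.*

*Proof.* At a common zero in $\mathcal X\times\Omega^L$, each $g_i$ vanishes to finite order in $\delta_i$. There is thus a multi-index $\beta_i$ such that $\hat g_i=\partial_{\delta_i}^{\beta_i}g_i$ vanishes at that point and $\nabla_{\delta_i}\hat g_i$ does not.

For fixed $\beta_1,\dots,\beta_L$, consider the set where $\hat g_i=0$ and $\nabla_{\delta_i}\hat g_i\ne0$ for all $i$. Since $\hat g_i$ does not depend on $\delta_j$ for $j>i$, the $L$ differentials are independent there. This set is a submanifold of codimension $L$, so its dimension is less than $\dim\Omega^L$. Its projection to $\Omega^L$ is null. Countably many such sets cover all common zeros. □

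*Proof of Theorem 3.* The set of pairs with $\Phi(\xi)\ne\Phi(\xi')$ is open in $X\times X$, since it is the set where $u$, $\rho$, or some value $Z_c(q)$ or $N_c(q)$ differs. On this set put
$$g_i=y(\xi,\delta_i)-y(\xi',\delta_i).$$
Proposition 2(i) verifies the hypothesis of Lemma 11 with $L=2D+1$. Thus the first statement in (i) implies the second. The second implies the third by Theorem 1 of CSA. The third implies the first because native probes are among the controls.

For the differential, fix one of the finitely many multiplicity patterns. Pairs consisting of a chart point and a unit tangent vector form a manifold of dimension at most $2D-1$. Apply Lemma 11 to the directional derivatives of $y(\cdot,\delta_i)$, using Proposition 2(ii).

For (ii), fix $\xi$ and apply Lemma 11 with $L=D+1$ on the open set $\{\xi':\Phi(\xi')\ne\Phi(\xi)\}$. □

### C.2 Arbitrary weights

*Proof of Proposition 4.* Gate off all feed-forward branches and output biases, and keep every head active. Replace the query of each head by a free constant $q_h$, and the appended entry of each group by free constants $(k_c,v_c)$. Translate the input by $U\delta$. The final residual is $w+\delta$, where $w$ is $u$ plus the sum of the writes (3). The observation is analytic in the state and in these controls. By Lemma 11, used as above, it suffices to show that agreement on a ball of controls forces equal $\Phi$. Such agreement extends analytically to all values of the controls.

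As in Lemma 10 of CSA, write $\perp$ for components orthogonal to $a$ and note that
$$\frac{y}{\sqrt{1-y^2}}=\frac{a\cdot w+a\cdot\delta}{\sqrt{\|w_\perp+\delta_\perp\|^2+\rho+\varepsilon_f}}. \tag{8}$$
The slope in $a\cdot\delta$ gives the radicand for every $\delta_\perp$, and hence gives $w_\perp$ and $\rho$. The intercept gives $a\cdot w$. The two states therefore have the same $\rho$ and the same $w$ for all $(q,k,v)$.

Let $\Delta_h$ be the difference of their $h$th writes. The variable $q_h$ occurs in no other term, so $\Delta_h$ is independent of $q_h$. It thus equals its value at $q_h=0$, which is
$$G_h\frac{N_c(0)-N_c'(0)}{n_c+1}$$
and does not depend on $k_c$ or $v_c$. Fix $q_h\ne0$ and let $q_h\cdot k_c\to+\infty$. Both writes tend to $G_hv_c$, so $\Delta_h=0$.

It follows that $u=u'$. For a head with $G_h\ne0$, the coefficient of $v_c$ in (3) gives $Z_c=Z_c'$. Then $G_hN_c=G_hN_c'$ for every head of the group, so $N_c=N_c'$. □

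### C.3 Piecewise analytic activations

Suppose the activations are continuous and analytic outside a finite set, and keep the rest of Assumption 1. Let $X_0\subset X$ be bounded, convex, and open. Every read lies in the closed unit ball, and every head averages values. The vector $w$ in (7) is therefore bounded uniformly over $X_0$.

Choose $z_0\in\mathbb S$ at which no nonconstant preactivation takes an exceptional value. For $z$ in a small open cap about $z_0$ and $|\tau|<\tau_0$, all reads remain near $z_0$, uniformly over $X_0$. Thus $Y$ is analytic there, and (4)–(6) hold on the cap.

The term $F_0$ cancels in both parts of Appendix B.2. The remaining identities derived from (4) are analytic on $\mathbb S$ and extend from the cap. Equation (6) can be used at any point of the cap with $a\cdot z\ne0$. Hence Theorem 3 holds on $X_0$, with $\Omega$ replaced by the connected open set of vectors $z/\tau$ with $z$ in the cap and $0<\tau<\tau_0$.

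## D PROOF OF THE OBSERVATION LOWER BOUND

*Proof of Theorem 5.* For fixed controls and tokens, an observation is analytic in the initial state. Let $X^*$ be the set of states with distinct keys in each group. It has full measure, and $\Phi$ has finite fibers on it.

First consider deterministic protocols with forced tokens. We claim that a protocol with $k$ observations succeeds only on a null subset of any connected analytic submanifold $\mathcal Y\subseteq X^*$ of dimension greater than $k$.

For $k=0$, the success set is finite. For $k>0$, consider the first observation as a function on $\mathcal Y$. If it is constant, apply the claim for $k-1$. Otherwise its differential is nonzero outside a null set. Cover the remainder by countably many coordinate boxes in which this observation is the first coordinate. On each slice, the rest of the protocol is a fixed protocol with $k-1$ observations, and the slice has dimension greater than $k-1$. The success set is Borel, so induction and Fubini's theorem prove the claim.

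Apply the claim to the components of $X^*$, with $k<D$. For a general protocol, fixing the seed and the record of sampled tokens gives a deterministic protocol with forced tokens. There are countably many records. For each seed, success is therefore possible only on a null set of states. Fubini's theorem over the seed proves the first assertion.

For the second, take an RMS-normalized decoder of width two with no residual branches and a readout of rank two. Then $r=D=2$, and conditions (a)–(c) are vacuous. Choose coordinates with $a=(1,0)$, and fix the seed. An observation after a reset or a new token is constant, and sampled tokens may be replaced by forced ones as follows. Take the readout to be invertible as a linear map onto its image and the horizon to be one, so that no token is emitted before an observation. Thus the informative observations are translations.

If the first observation is constant, the claim above shows that the protocol fails almost everywhere. Otherwise absorb its translation into $u$. By (8), it confines the state to a curve $u_1=\lambda\sqrt{u_2^2+\varepsilon_f}$. On this curve the second observation is constant or equivalent to
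$$\psi(u_2)=\frac{\lambda\sqrt{u_2^2+\varepsilon_f}+\delta_1}{\sqrt{(u_2+\delta_2)^2+\varepsilon_f}}.$$
This analytic function tends to $\lambda$ at both ends of the line. If it is not constant, it has an interior extremum, so it maps two disjoint intervals diffeomorphically onto one interval. In either case the protocol fails on a set of positive length on every such curve. By Fubini's theorem, it fails on a set of states of positive measure.

This conclusion does not depend on the horizon restriction. With sampled tokens, every fixed finite record has positive probability at every state, so we may fix the record in which each sampled token is the first vocabulary item and apply the same argument. Integrating over the seed, the failure probability is positive on a set of states of positive measure. □

## E PROOFS OF IDENTIFICATION FROM TEXT

### E.1 A single run

**Lemma 12 (Injectivity of a native step).** *If two caches receive the same input and their grouped caches agree after the step, then their grouped caches agreed before it.*

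*Proof.* We use induction over the sublayers. The residuals agree at the input. Suppose they agree on entry to a sublayer. Each group of that sublayer then appends the same pair $(k,v)$ in both executions. Subtracting $e^{q\cdot k}$ and $e^{q\cdot k}v$ from the updated $Z_c$ and $N_c$ shows that the old functions agree. The head writes (3) and feed-forward writes therefore agree, and so do the outgoing residuals. □

*Proof of Theorem 6.* Let $\mathcal X\subset\mathbb R^{2D_0}$ be the open set of pairs with different grouped caches. Let $g_t=y_t-y_t'$, which is analytic in the pair and in $x_1,\dots,x_t$.

Fix the pair and $x_1,\dots,x_{t-1}$. By Lemma 12, the grouped caches entering step $t$ differ. Apply Proposition 2(i) to these longer caches with $u=0$ and $\rho=0$. It gives an input $x_t=U\delta$ with $g_t\ne0$. Lemma 11 with $\Omega=\mathbb R^d$ now proves (i). If one cache is fixed, $\mathcal X$ has dimension $D_0$, and $D_0+1$ steps suffice.

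For a fixed text, $(p_t)\mapsto(e_{\alpha_t}+p_t)$ is a translation, so the exceptional position vectors form a null set. There are only $M^L$ texts, which proves (ii). □

### E.2 Rotary positions

*Proof of Theorem 7.* The Jacobian determinant of any $D_0$ text observations is analytic in the embeddings and the cache. It suffices to find texts, one embedding table, and one cache for which it is nonzero. The theorem then follows from Fubini's theorem and the inverse function theorem. We absorb the starting position into $q_h$ and $k_c$.

*Choice of directions and cache.* Put $s=\max_cs_c$. Choose $z_1,\dots,z_s\in\mathbb S$ so that:

1. every $q_h(z_\alpha)$ has a nonzero component in each rotation plane;
2. different heads of one group have different vectors $q_h(z_\alpha)$, for each $\alpha$;
3. for each $c$, the vectors $G_h^{\mathsf T}b(z_\alpha)$ with $h\in\mathcal H(c)$ and $\alpha\le s$ span $\mathbb R^{s_c}$.

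Each requirement fails only on a proper analytic subset of $\mathbb S^s$. The first uses (a). The second uses (b), which forces different heads of a group to have different $Q_h$. For the third, Lemma 10 and the absence of a common kernel show that the vectors $G_h^{\mathsf T}b(z)$ span as $h$ and $z$ vary. A basis among them uses at most $s_c$ points.

Next choose a cache such that, for each $\alpha$, the numbers $\vartheta_{c,i}\cdot q_h(z_\alpha)$ are distinct for distinct head–slot pairs. Require also that each slot satisfy
$$b(z_\alpha)^{\mathsf T}G_h\big(\nu_{c,i}-v_c(z_\alpha)\big)\ne0\quad\text{for some }h\in\mathcal H(c)\text{ and some }\alpha. \tag{9}$$
By properties 1–3, almost every cache qualifies.

*Repeated tokens.* Give token $\alpha\le s$ the embedding $Uz_\alpha/\tau$. Let $Y_{\alpha,t}(\tau)$ be the last observation of the text consisting of $t$ copies of $\alpha$. Applying (7) at each step shows that it extends analytically to $\tau=0$, where every site at every step reads $z_\alpha$. In what follows, evaluate $b,q_h,k_c,v_c$ at $z_\alpha$.

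At $\tau=0$, all appended values of group $c$ equal $v_c$. Thus $\partial_\tau Y_{\alpha,t}(0)$ is given by (4) with three changes. We have $u=0$, the query in $Z_h$ and $C_h$ is $R_c(t)q_h$, and $T_h$ is replaced by
$$\Lambda_h(t)=\sum_{j=0}^{t-1}\exp\big(k_c\cdot R_c(j)q_h\big).$$
The summands form an almost periodic sequence bounded away from zero. Hence $\Lambda_h(t)/t\to m_h\in(0,\infty)$.

*The gradients span.* Suppose a cache tangent vector annihilates $\partial_\tau Y_{\alpha,t}(0)$ for all $\alpha\le s$ and all integers $t\ge1$. The quantities $Z_h,C_h,\dot Z_h,\dot C_h$ are bounded in $t$. Differentiate the modified (4) and multiply by $t$. For each $\alpha$, this shows that
$$\Psi(t)=\sum_{h,i}\frac{e^{\vartheta_{c,i}\cdot R_c(t)q_h}}{m_h}\Big[\big(\dot\vartheta_{c,i}\cdot R_c(t)q_h\big)\,b^{\mathsf T}G_h(\nu_{c,i}-v_c)+b^{\mathsf T}G_h\dot\nu_{c,i}\Big]$$
tends to zero along the positive integers. Here $c$ is the group of $h$.

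The function $\Psi$ is defined for real $t$ and depends continuously on the angles $t\theta_{c,i}$ modulo $2\pi$. Since $\pi$ is transcendental, any integer combination of the frequencies that lies in $2\pi\mathbb Z$ is zero. By Kronecker's approximation theorem, the angles at any real time are therefore approximated arbitrarily well at arbitrarily large integer times. Thus $\Psi$ vanishes on $\mathbb R$.

The exponents in $\Psi$ are trigonometric sums without constant term, and they have distinct values at $t=0$. Their differences are therefore nonconstant, and Lemma 8 makes every bracket zero.

The constant term of a bracket gives $b^{\mathsf T}G_h\dot\nu_{c,i}=0$. As this holds for all $h$ and $\alpha$, property 3 gives $\dot\nu_{c,i}=0$. For the head and token in (9), we then have $\dot\vartheta_{c,i}\cdot R_c(t)q_h=0$ for all real $t$. The frequencies are positive and distinct, so property 1 gives $\dot\vartheta_{c,i}=0$.

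*Conclusion.* The gradients of the functions $\partial_\tau Y_{\alpha,t}(0)$ thus span $\mathbb R^{D_0}$. Choose $D_0$ pairs $(\alpha,t)$ whose gradients form a basis, with determinant $\Delta\ne0$. Since $Y_{\alpha,t}(0)=a\cdot z_\alpha$ does not depend on the cache, the Jacobian determinant of the corresponding observations is $\tau^{D_0}(\Delta+O(\tau))$. It is nonzero for small $\tau>0$. □
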